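\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theo}{{\sc Theorem}}[section]
\newtheorem{maintheo}{{\sc Theorem}}
\newtheorem{mainprop}{{\sc Proposition}}
\newtheorem{lem}[theo]{{\sc Lemma}}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dcal}{\mathcal{D}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\ccal}{\mathcal{C}}
\newcommand{\mcal}{\mathcal{M}}
\newcommand{\ncal}{\mathcal{N}}
\newcommand{\tcal}{\mathcal{T}}
\newcommand{\wcal}{\mathcal{W}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\zz}{\mathsf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
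\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\title[The law of Wigner induced spherical harmonics]
{The asymptotic law of finitely many Wigner induced spherical harmonics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The eigenvectors of a generalized Wigner matrix define a random basis of spherical harmonics, and Chang raised the question of describing its law explicitly. We determine, up to a vanishing error in total variation, the joint law of any fixed number of entire eigenvectors, anywhere in the spectrum. The matrix is real symmetric or complex Hermitian, and its entries have smooth densities with exponential tails. In the complex case the real and imaginary parts are independent and of equal variance. The law is contiguous to Haar measure but in general not close to it. Its density is the exponential of an explicit quartic polynomial, built from the variance profile and the Mehler kernel of the semicircle law. In particular, every property that holds with high probability for uniformly random spherical harmonics also holds for these Wigner induced ones. On the other hand, an eigenvector at an energy of modulus at least $1/2$ is asymptotically uniform if and only if the profile is asymptotically flat in Hilbert--Schmidt norm.
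\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\hcal_N\subset L^2(S^2)$ be the space of spherical harmonics of degree $N$. It has dimension $n=2N+1$, and we write $Y_1,\dots,Y_n$ for its standard basis of eigenfunctions of the rotations about the $z$-axis. These functions concentrate in phase space. Zelditch \cite{Z} showed that a basis chosen from Haar measure is, in contrast, almost surely quantum ergodic. Chang \cite{C} extended this to the \emph{Wigner induced} harmonics
\begin{equation}\label{eqn:psi}
\psi_l=\sum_{a=1}^n u_l(a)\,Y_a,\qquad 1\le l\le n,
\end{equation}
where $u_1,\dots,u_n$ are the eigenvectors of a generalized Wigner matrix $H$. Such a matrix has independent centered entries whose variances $s_{ab}\asymp 1/n$ form a stochastic matrix $S$, the \emph{variance profile}. Chang left open whether the measure that $H$ induces on the unitary group has an explicit characterization. We answer this question asymptotically for any fixed number of columns, when the entries have smooth densities.

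Much is known about particular statistics of the eigenvectors. Finitely many coordinates are asymptotically Gaussian \cite{KY,TV,BY,MY}. The matrix elements $\av{u_l,Au_{l'}}$ concentrate at the optimal rate \cite{CES1,ADXY}, and central limit theorems for them are proved in various settings in \cite{CES2,BL1,BC}. The closest recent results treat a growing number of coordinates \cite{BL2} and the largest coordinates \cite{BL2,Os,BBS}. These works compare chosen statistics with their Haar counterparts. Here we consider all $n$ coordinates and all measurable events at once, and at this resolution Haar measure is no longer the right answer.

We fix notation. Let $\F=\R$ and $\beta=1$, or $\F=\mathbb C$ and $\beta=2$. Let $\lambda_1<\dots<\lambda_n$ be the eigenvalues of $H$, and let $\gamma_l\in[-2,2]$ be the $l/n$ quantile of the semicircle law. The unit eigenvectors $u_l\in\F^n$ are multiplied by independent uniform signs or phases. Put
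\[
U_{al}=\sqrt n\,u_l(a),\qquad \xi^{ll'}_a=\overline{U_{al}}\,U_{al'}-\delta_{ll'} .
\]
For a set $I$ of $k$ indices, the matrix $U=(U_{ai})_{a\le n,\,i\in I}$ is a point of
\[
\mcal=\{U\in\F^{n\times k}: U^*U=n\}.
\]
Let $\mu_I$ be its law, which is the joint law of $(\psi_i)_{i\in I}$ written in coordinates. Let $\sigma$ be the invariant probability measure on $\mcal$.

The profile enters through its non-constant part $S_0=S-n^{-1}\one\one^T$ and the function
\begin{equation}\label{eqn:K}
K(x,y;s)=s^2+\frac{s\,(x-sy)(y-sx)}{1-s^2}.
\end{equation}
Define the symmetric $n\times n$ matrices $K_{ij}=K(\gamma_i,\gamma_j;S_0)$, and set
\begin{equation}\label{eqn:W}
\wcal(U)=\frac\beta4\sum_{i,j\in I}\av{\xi^{ij},K_{ij}\,\xi^{ij}},\qquad
\ncal=\prod_{\substack{i,j\in I\\ i\le j}}\det(1-K_{ij})^{b_{ij}/2},
\end{equation}
where $b_{ii}=1$ and $b_{ij}=\beta$ for $i\ne j$. Two sequences of probability measures are \emph{mutually contiguous} if the same sequences of events have probability tending to zero under both. The hypotheses on $H$ are listed in Section~\ref{sec:background}, and $n$ need not be odd.

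\begin{maintheo}\label{theo:main}
Let $H$ be a smooth generalized Wigner matrix. Fix $k$, and let $I=I_n$ be any sets of $k$ indices. Then $\mu_I$ and $\sigma$ are mutually contiguous, and
\[
\frac{d\mu_I}{d\sigma}=\ncal\,e^{\wcal+o(1)},
\]
where $o(1)$ tends to zero in probability under both measures. Moreover,
\[
\lim_{r\to\infty}\ \limsup_{n\to\infty}\ \big\|\mu_I-\one_{\{\wcal\le r\}}\,\ncal e^{\wcal}\,\sigma\big\|_{\TV}=0 .
\]
\end{maintheo}

Thus the law depends on the entries only through their variances. The second theorem says how far it is from Haar measure.

\begin{maintheo}\label{theo:distance}
Under the hypotheses of Theorem~\ref{theo:main},
\begin{equation}\label{eqn:affinity}
\int\sqrt{\frac{d\mu_I}{d\sigma}}\,d\sigma=\prod_{\substack{i,j\in I\\ i\le j}}\det\Big(1-\frac{K_{ij}^2}{(2-K_{ij})^2}\Big)^{b_{ij}/4}+o(1).
\end{equation}
Hence $d_{\TV}(\mu_I,\sigma)\to0$ if and only if $\max_{i,j\in I}\|K_{ij}\|_{\HS}\to0$. When $I$ contains an index with $|\gamma_i|\ge\frac12$, this is equivalent to $\|S_0\|_{\HS}\to0$.

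If instead $\liminf\|S_0\|_{\HS}>0$ and the number of $i\in I$ with $|\gamma_i|\ge\frac12$ tends to infinity, however slowly, then $d_{\TV}(\mu_I,\sigma)\to1$.
\end{maintheo}

We make three remarks. First, contiguity is a transfer principle. Any statement that holds with probability tending to one for a uniformly random harmonic also holds for $\psi_l$, uniformly in $l$, and the event need not be regular in any way. One example is the bound $\|\psi_l\|_\infty\le C\sqrt{\log N}$ \cite{BuL}. Another, for $\beta=1$ and a real basis $Y_a$, is the law of large numbers for nodal domains \cite{NS}.

Second, the function $K$ has a simple meaning. If $x=2\cos\vartheta$ and $y=2\cos\vartheta'$, then
\begin{equation}\label{eqn:mehler}
\frac1{1-K(x,y;s)}=\frac{1-s^2}{|1-se^{i(\vartheta+\vartheta')}|^2\,|1-se^{i(\vartheta-\vartheta')}|^2},
\end{equation}
which is the Mehler kernel of the semicircle law (see \cite{Bi}). Formally, the factor $e^{\wcal}$ multiplies the covariance of the field $\xi^{ij}$ by this kernel, evaluated at $S_0$. That diffusion modes produce corrections to Gaussian eigenfunction statistics is a prediction of Fyodorov and Mirlin \cite{FM}; see \cite{EKYY} for the diffusion profile of the resolvent. Theorem~\ref{theo:distance} shows that the effect survives even when every single mode is negligible. For instance, let $n\equiv1\pmod4$ be prime and $ns_{ab}=1+\frac12\chi(a-b)$, with $\chi$ the Legendre symbol. Then $\|S_0\|\to0$ and $\|S_0\|_{\HS}\to\frac12$. For one eigenvector at energy $x$, the integral \eqref{eqn:affinity} tends to $e^{-x^4/64}$.

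Third, we record the limits of the result. Some regularity is necessary, since discrete entries make $\mu_I$ singular. We do not treat complex entries with $\E h_{ab}^2\ne0$, which are allowed in \cite{C}. We give no formula for a growing number of eigenvectors; by Theorem~\ref{theo:distance}, contiguity fails there in general.

The proof computes the gradient of the logarithm of the density and then integrates it. The gradient is a conditional expectation under the law of $H$, so high probability estimates apply to it. Section~\ref{sec:background} contains the hypotheses and the results we quote. Section~\ref{sec:rot} bounds the matrix elements of rotationally invariant observables. Section~\ref{sec:gradient} computes the gradient, first roughly and then precisely. The rough computation yields an entropy bound, which controls the errors in the precise one. The theorems are proved in Section~\ref{sec:proof}.

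\subsection{Smooth generalized Wigner matrices}\label{sec:background}

We call a self-adjoint matrix $H=(h_{ab})$ over $\F$ a \emph{smooth generalized Wigner matrix} if the following hold, with constants independent of $n$ and of the entry.
\begin{itemize}
\item The matrix $S=(s_{ab})$ is symmetric, $\sum_bs_{ab}=1$, and $0<c\le ns_{ab}\le C$.
\item We have $h_{ab}=\sqrt{s_{ab}}\,x_{ab}$ if $\beta=1$ or $a=b$, and $h_{ab}=\sqrt{s_{ab}/2}\,(x_{ab}+ix'_{ab})$ otherwise. The real variables $x_{ab}$ ($a\le b$) and $x'_{ab}$ ($a<b$) are independent, with mean $0$ and variance $1$.
\item Each of these variables has a smooth density $\varphi=e^{-V}$, which may depend on the entry. It satisfies $|V^{(j)}(x)|\le C_j(1+|x|)^{C_j}$ for all $j\ge1$, and $\operatorname{sgn}(x)V'(x)\ge c$ for $|x|\ge C$.
\end{itemize}
No condition is placed on the third or fourth moments.

An event has \emph{overwhelming probability} if it fails with probability $O(n^{-D})$ for every $D$. We write $X\prec Y$ or $X=O_\prec(Y)$ if, for each $\delta>0$, $|X|\le n^\delta Y$ with overwhelming probability, uniformly in all deterministic parameters. The variables to which we apply this notation have moments bounded by powers of $n$, so these bounds pass to expectations. Let $G(z)=(H-z)^{-1}$. The Stieltjes transform $m$ of the semicircle law $\varrho$ satisfies $m+1/m=-z$ and $|m|\le1$.

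\begin{theo}[Local law and rigidity, \cite{EYY}]\label{theo:local}
Fix $\epsilon>0$. For $|\Re z|\le3$ and $n^{-1+\epsilon}\le|\Im z|\le1$ we have $|G_{ab}(z)-m(z)\delta_{ab}|\prec(n|\Im z|)^{-1/2}$. Moreover $|u_l(a)|\prec n^{-1/2}$, $|\lambda_l-\gamma_l|\prec n^{-2/3}$, and $\sup_x|\#\{l:\lambda_l\le x\}-n\varrho((-\infty,x])|\prec1$.
\end{theo}

The density of $\varrho$ is at most $1/\pi$. So for each $\delta>0$, with overwhelming probability,
\begin{equation}\label{eqn:rigid}
n|\lambda_l-\lambda_{l'}|\ge|l-l'|\quad\text{whenever }|l-l'|\ge n^\delta .
\end{equation}
It follows that
\begin{equation}\label{eqn:absG}
\sup_{|\Im z|\ge1/n}\ \frac1n\sum_l\frac1{|\lambda_l-z|}\prec1 .
\end{equation}

Since $s_{ab}\ge c/n$, we have $\|S_0\|\le1-c$ and $\|S_0^j\|_{\infty\to\infty}\le2(1-c)^j$. Hence $(1-wS)^{-1}$ is bounded on vectors of zero sum, in $\ell^2$ and in $\ell^\infty$, uniformly in $|w|\le1$. Also, $K_{ij}$ annihilates constants and has entries $O(1/n)$. By \eqref{eqn:mehler},
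\begin{equation}\label{eqn:positive}
c'\le 1-K_{ij}\le C'\qquad\text{for some }c',C'>0 .
\end{equation}

We give $\mcal$ the metric $\av{X,X'}=\Re\tr X^*X'$, and write $\nabla$ for its gradient. The projection $\Pi$ onto the tangent space at $U$ has kernel $\{UB:B=B^*\}$. The logarithmic Sobolev inequality on $SO(n)$ and $SU(n)$ \cite[Chapter~5]{Me} gives, for smooth $q>0$,
\begin{equation}\label{eqn:lsi}
\int q\log\frac q{\int q\,d\sigma}\,d\sigma\le C\int|\nabla\log q|^2q\,d\sigma ,
\end{equation}
with $C$ independent of $n$. This implies the Poincar\'e inequality and Gaussian concentration.

Let $f$ be the density of $H$. Let $\partial_{ab}$ be the derivative in the direction $e_be_a^*+\one_{\beta=1}e_ae_b^*$, where directional derivatives are extended complex linearly in the direction.

\begin{lem}\label{lem:stein}
Let $\varphi$ be one of the densities above and $\kappa$ its third moment. There are smooth functions $\tau_2,\tau_3$, all of whose derivatives obey uniform polynomial bounds, such that
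\[
x\varphi=-\varphi'+(\tau_2\varphi)''=-\varphi'+\tfrac\kappa2\varphi''+(\tau_3\varphi)''' .
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:stein}]
Call a function tempered if it obeys such bounds. Suppose that $\tau$ is tempered and $\int\tau\varphi=0$. Then $\tilde\tau=\varphi^{-1}\int_{-\infty}^x\tau\varphi=-\varphi^{-1}\int_x^\infty\tau\varphi$ is polynomially bounded, by the lower bound on $\operatorname{sgn}(x)V'$. It is tempered because $\tilde\tau'=V'\tilde\tau+\tau$. The function $x\varphi+\varphi'$ is orthogonal to $1$ and $x$, so we may apply this twice. After subtracting $\frac\kappa2\varphi''$ it is also orthogonal to $x^2$, and we may apply it three times.
\end{proof}

Consequently $h_{ab}f$ equals $-s_{ab}\partial_{ab}f$ plus terms with $r\ge2$ derivatives and coefficients $O(n^{-(r+1)/2})$. If $\beta=1$ and $a=b$, the first term must be halved. We treat this diagonal correction as an error term.

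\section{Rotationally invariant observables}\label{sec:rot}

An operator on $\hcal_N$ that commutes with rotations about the $z$-axis is diagonal in the basis $Y_a$. We need the optimal bound on its matrix elements.

\begin{mainprop}\label{prop:eth}
For deterministic $|A_a|\le1$ and all $l,l'$, we have $\frac1n\sum_aA_a\xi^{ll'}_a\prec n^{-1/2}$.
\end{mainprop}

This is a case of eigenstate thermalization \cite{CES1,ADXY}. We include a proof, based on the self-improving scheme of \cite{CES1}, so as to have the bound under exactly our hypotheses. Here and below, $S_a$ is the diagonal matrix with entries $(ns_{ab})_b$. Note that $S_a-1$ is traceless.

\begin{proof}[Proof of Proposition~\ref{prop:eth}]
Fix $0<\epsilon<\frac14$ and put $L=n^\epsilon$. In this proof $G_0,G_1,\dots$ are resolvents at points with $|\Re z|\le3$ and $|\Im z|=L/n$, and $m_0,m_1,\dots$ are the corresponding values of $m$. The letters $A,B$ denote deterministic traceless diagonal matrices of bounded norm, which we identify with vectors. Suppose that, for all such choices,
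\begin{equation}\label{eqn:hyp}
\big\||G_0|^{1/2}A|G_1|^{1/2}\big\|_{\HS}\prec\Theta,\qquad \tr AG_0\prec\Theta_0,
\end{equation}
where $\Theta\ge L\sqrt n$. By \eqref{eqn:absG} this holds with $\Theta=\Theta_0=n$. We show that it improves itself.

\emph{Chains.} A chain of length $j$ is a product $M=G_0A_1G_1\cdots A_jG_j$. Since $|G|_{aa}\prec1$,
\begin{equation}\label{eqn:chain}
M_{ab}\prec\Theta^j,\qquad\frac1n\sum_a|M_{aa}|\prec L^{-1/2}\Theta^j\quad(\text{the latter for } j\ge1).
\end{equation}
The second bound follows from Cauchy--Schwarz and $\sum_a\||G_1|^{1/2}A_1^*G_0^*e_a\|^2\prec n\Theta^2/L$. It remains valid if the $A_i$ depend on $a$, provided that the first or the last one does not. For chains $M,M'$ of lengths $j,j'$ we deduce
\begin{equation}\label{eqn:pair}
\begin{aligned}
\sum_{a,b}A_as_{ab}M'_{ab}M_{ba}&=\frac1n\tr AM'M+\frac1n\sum_aA_a\big(M'(S_a-1)M\big)_{aa}\\
&\prec\begin{cases}\Theta,&j+j'=0,\\ L^{-1/2}\Theta^{j+j'+1},&j+j'\ge1.\end{cases}
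\end{aligned}
\end{equation}
Indeed, the last sum is covered by \eqref{eqn:chain}, and so is the trace when $j+j'=0$. Otherwise the trace contains at least two factors of the form \eqref{eqn:hyp} and one extra resolvent, of norm at most $n/L$.

\emph{The equation.} Let $M=G_0$ (the case $j=0$) or $M=G_0BG_1$ (the case $j=1$). Put
\[
X=\tr AM,\qquad A'=(1-m_0m_jS)^{-1}A,\qquad \Upsilon=\sum_{a,b}A'_a(h_{ab}-s_{ab}\partial_{ab})M_{ba}.
\]
Then $A'$ is bounded and traceless. We have
\[
-\partial_{ab}M_{ba}=(G_0)_{bb}M_{aa}+\one_{j=1}M_{bb}(G_1)_{aa}
\]
up to transposed terms. These occur only for $\beta=1$, where the transpose of a chain is a chain, and their contribution is bounded by \eqref{eqn:pair}. Let $g$ be the diagonal of a resolvent and $\bar g$ its average. For a bounded deterministic vector $v$, \eqref{eqn:hyp} gives $S(vg)=\bar g\,Sv+O_\prec(\Theta_0/n)$ in each coordinate. Also $g_a-m\prec L^{-1/2}$. For $j=1$ we insert these two estimates and use \eqref{eqn:chain} and $\tr AM\prec\Theta^2$. For $j=0$ we write $(Sg)_ag_a=\bar gg_a+m_0(S_0g)_a+(g_a-m_0)(S_0g)_a$. In both cases
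\[
-\sum_{a,b}A'_as_{ab}\partial_{ab}M_{ba}=m_0\tr A'M+m_j\tr(SA')M+O_\prec(\Psi_j),
\]
where $\Psi_0=L^{-1/2}\Theta_0+\Theta$ and $\Psi_1=L^{-1/2}\Theta(\Theta_0+\Theta)$. Now use $(H+m_0)G_0=1-G_0/m_0$, together with $\tr A'=0$ and $\tr A'BG_1\prec n\le\Psi_1$. This gives
\[
X=-m_0\Upsilon+O_\prec(\Psi_j).
\]

\emph{Moments.} Fix an integer $q\ge2$, and apply the first formula of Lemma~\ref{lem:stein} to $\E[\Upsilon X^{q-1}\overline X{}^q]$. The first derivative of $M_{ba}$ cancels by the definition of $\Upsilon$. Both $\partial_{ab}X$ and $\partial_{ab}\overline X$ are sums of $(a,b)$ entries of chains of length $j+1$. By \eqref{eqn:pair}, they contribute $O_\prec(L^{-1/2}\Theta^{2j+2})|X|^{2q-2}$.

The second order terms and the diagonal corrections have coefficients of total size $O(\sqrt n)=O(\Theta/L)$. By \eqref{eqn:chain}, $M_{ba}$ and its derivatives are $\prec\Theta^j$, and the derivatives of $X$ are $\prec\Theta^{j+1}$. A term in which $t\le2$ factors $X$ or $\overline X$ are differentiated therefore contributes $O_\prec(L^{-1}\Theta^{(j+1)(t+1)})|X|^{2q-1-t}$. Young's inequality now bounds $\E|X|^{2q}$, and since $q$ is arbitrary,
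\[
X\prec\Psi_j+L^{-1/4}\Theta^{j+1}.
\]

\emph{Iteration.} Finitely many uses of the case $j=0$ allow us to take $\Theta_0=\Theta$. The case $j=1$ then gives $\tr(\Im G_0\,A\,\Im G_1\,A^*)\prec L^{-1/4}\Theta^2$. When $\|H\|\le\frac52$ we have
\[
|G(z)|\le C\int_{-3}^3\frac{\Im G(x+iL/n)}{|x-z|}\,dx .
\]
So the first bound in \eqref{eqn:hyp} holds with $L^{-1/8}\Theta$. After finitely many steps we reach $\Theta=L\sqrt n$. Taking the spectral parameters in a grid of mesh $L/n$, we get $\av{u_l,Au_{l'}}\prec L^2n^{-1/2}$. This proves the claim for traceless $A$, because $\epsilon$ is arbitrary. The general case follows from $\sum_a\xi_a^{ll'}=0$.
\end{proof}

\section{The gradient of the density}\label{sec:gradient}

\subsection{Reduction to integrals over fibers}

Define the self-adjoint matrix $R$ by requiring that the derivative of $\log f$ in a direction $X$ be $-n\tr RX$. The entry $R_{ab}$ is a centered function of $h_{ab}$, and $\sqrt nR_{ab}$ has bounded moments. The standard norm bound for such matrices gives $\|R\|\prec1$. The second assertion below is a weak form of level repulsion; compare \cite{ESY}.

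\begin{lem}\label{lem:prelim}
We have $(Ru_l)(a)\prec n^{-1/2}$. For fixed $0<\epsilon<1$ and large $n$, we have $\P(\lambda_{l+1}-\lambda_l\le n^{-1-\epsilon})\le n^{-\epsilon/2}$ for all $l<n$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:prelim}]
Let $r$ and $h$ be the $a$th columns of $R$ and $H$, with the $a$th entry set to zero. Let $G'$ be the resolvent of the minor obtained by removing the index $a$. By independence, the components of $r$ and $h$ in the eigenbasis of the minor are $\prec n^{-1/2}$. Schur's formula, interlacing and \eqref{eqn:absG} give
\[
r^*Gr=r^*G'r+G_{aa}\,(r^*G'h)(h^*G'r)\prec1,
\]
simultaneously for all $z$ with $\Im z=1/n$. Taking $\Re z=\lambda_l$ gives $|\av{u_l,r}|^2\prec1/n$. Since $R_{aa}\prec n^{-1/2}$, the first claim follows.

For the second, put $\delta=\epsilon/10$ and condition on the eigenvectors. The eigenvalues then have density proportional to $f$ times the $\beta$th power of the Vandermonde determinant. Restrict to the event, of overwhelming probability, on which \eqref{eqn:rigid} holds, $\|R\|\le n^\delta$, and $|V''|\le n^\delta$ within distance one of each variable $x_{ab},x'_{ab}$. There is then an index $l'\in(l,l+2n^\delta]$ with $l'=n$ or $\lambda_{l'+1}-\lambda_{l'}\ge1/n$.

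Fix $l'$, and shift $\lambda_{l+1},\dots,\lambda_{l'}$ upwards by $t\le n^{-1-3\delta}$. This changes $\log f$ by $O(n^{1+2\delta}t)=O(1)$. Only the Vandermonde factors involving an index above $l'$ can decrease. By \eqref{eqn:rigid}, the logarithm of their product also changes by $O(n^{1+2\delta}t)$. The shifts by multiples of $n^{-1-\epsilon}$ map the event $\lambda_{l+1}-\lambda_l\le n^{-1-\epsilon}$ to disjoint events. There are at least $n^{\epsilon-3\delta}$ such shifts. Summing over $l'$ bounds the probability by $Cn^{4\delta-\epsilon}$.
\end{proof}

Fix $I$ with $|I|=k$, and write
\[
\Lambda=\operatorname{diag}(\lambda_i)_{i\in I},\qquad\Phi=(\Lambda,U),\qquad P=UU^*/n,\qquad Q=1-P .
\]
The matrices with a given value of $\Phi$ form the \emph{fiber} over $\Phi$. They are $H=U\Lambda U^*/n+W$, where $W=QHQ$ ranges over an open set of self-adjoint operators on the range of $Q$. On the boundary of this set, $W$ has an eigenvalue equal to some $\lambda_i$. Weyl's integration formula, applied to $H$ and to $W$, gives
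\[
dH=J(W)\,dW\,d\sigma(U)\,d\nu(\Lambda),\qquad J(W)=\prod_{i\in I}|\det(W-\lambda_i)|^\beta,
\]
for a measure $\nu$ whose form we do not need. Partial diagonalizations of this kind are used for non-Hermitian matrices in \cite{MO}.

From now on $G_i=Q(W-\lambda_i)^{-1}Q$ for $i\in I$. We remove small gaps by a cutoff of the kind used in \cite{TV}. For a small $\epsilon>0$, let
\[
\theta=\exp\Big(-n^{-2-4\epsilon}\sum_{i\in I}\tr G_i^2\Big),\qquad d\P_\theta=\theta\,d\P .
\]
Lemma~\ref{lem:prelim} and \eqref{eqn:rigid} give
\begin{equation}\label{eqn:cutoff}
\E(1-\theta)\le Cn^{-\epsilon/2}.
\end{equation}
Under $\P_\theta$, the density of $\Phi$ with respect to $\nu\otimes\sigma$ is
\[
p(\Lambda,U)=\int f(U\Lambda U^*/n+W)\,\theta J\,dW .
\]
It is positive, and smooth in $U$. The goal of this section is the following estimate.

\begin{mainprop}\label{prop:score}
If $\epsilon$ is small enough, then $\E_\theta|\nabla\log p-\nabla\wcal|^2\le n^{-c}$ for some $c>0$ and all large $n$, uniformly in $I$.
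\end{mainprop}

We write $X=O_*(t)$ if $\|X\|_{L^q(\P_\theta)}\le n^{C\epsilon}t$ for every fixed $q$ and large $n$, where $C$ is independent of $q$ and $\epsilon$. The exponent in $\theta$ has bounded moments under $\P_\theta$. Together with \eqref{eqn:rigid}, this gives
\begin{equation}\label{eqn:gaps}
\frac1{n(\lambda_l-\lambda_i)}=O_*\Big(\frac1{|l-i|}\Big),\qquad i\in I,\ l\notin I .
\end{equation}
Let $U_a$ be the $a$th row of $U$. Then $\xi_a=U_a^*U_a-1$ is a self-adjoint $k\times k$ matrix. The matrix $S$ acts on such families through the index $a$, and products of families are taken at each $a$. Put $\eta=S\xi$ and $(K\xi)^{ij}=K_{ij}\xi^{ij}$. By Proposition~\ref{prop:eth},
\begin{equation}\label{eqn:small}
\eta_a\prec n^{-1/2},\qquad (K\xi)_a\prec n^{-1/2},\qquad\sum_as_{ca}\xi_as_{ab}\prec n^{-3/2}.
\end{equation}
Differentiating \eqref{eqn:W} gives
\begin{equation}\label{eqn:gradW}
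\nabla\wcal=\beta\,\Pi\big(U_a(K\xi)_a\big)_{a\le n}.
\end{equation}

\subsection{Computations on a fiber}

Fix $\Phi$, and regard $\Lambda,U,P,Q$ as constants. Let $\partial=(\partial_{ab})$, a matrix of differential operators. The entries of $Q\partial Q$ are derivatives along the fiber, and those of $\Xi=Q\partial Q-\partial$ are derivatives normal to it. Define the $n\times k$ matrices of operators
\[
Y=-\tfrac1n\big(1-\tfrac12P\big)\partial\,U,\qquad Z=Y-\tfrac12U\Lambda .
\]
For such matrices, a star denotes the transpose with conjugated coefficients, so that $\partial^*=\partial$. One checks that
\begin{equation}\label{eqn:Xi}
\Xi=YU^*+UY^*=U\Lambda U^*+ZU^*+UZ^*,\qquad U^*Z=Z^*U .
\end{equation}

A \emph{resolvent factor} is a function of $W=QHQ$ of the form
\begin{equation}\label{eqn:factor}
g(y,y')=n^{1-t}\,y^*G_i^t\,y'=\sum_{l\notin I}c_l\,n\,(y^*u_l)(u_l^*y'),\qquad c_l=\big(n(\lambda_l-\lambda_i)\big)^{-t}.
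\end{equation}
Here $t\ge1$ is a bounded integer, and each of $y,y'$ is either a basis vector $e_a$ or a vector $Au_j$, with $j\in I$ and $A$ deterministic, diagonal and bounded. Theorem~\ref{theo:local}, Proposition~\ref{prop:eth} and \eqref{eqn:gaps} give $g(y,y')=O_*(1)$.

An \emph{observable} is a polynomial of bounded degree in resolvent factors and the entries of $Z$ and $Z^*$, with at most $n^C$ terms. Its coefficients are functions of $\Phi$ whose absolute values have sum $O_*(1)$. Observables are differential operators. They commute with each other, since $Z$ differentiates only in normal directions. For a Schwartz function $F$ of $H$, put
\[
[o;F]=\frac1p\int(oF)(U\Lambda U^*/n+W)\,\theta J\,dW,\qquad\av o=[o;f].
\]
If $o$ contains no entry of $Z$ or $Z^*$, then $\av o=\E_\theta[o\,|\,\Phi]$. We have $\av{\bar o}=\overline{\av o}$, so each identity below has a conjugate version.

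\begin{lem}\label{lem:bounded}
For every observable, $\av o=O_*(1)$. The same bound holds for $[o;\tau f]$, where $\tau$ is a function from Lemma~\ref{lem:stein} of one real coordinate.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
Put $y_a=(1-\frac12P)e_a$. Then $-Y_{aj}$ is the derivative in the direction
\begin{equation}\label{eqn:direction}
X=n^{-1/2}\big(u_jy_a^*+\one_{\beta=1}\,y_au_j^*\big).
\end{equation}
We have $n\tr RX\prec1$, by Lemma~\ref{lem:prelim}, $\|R\|\prec1$ and $\|Pe_a\|\prec n^{-1/2}$. In the coordinates $x_{ab},x'_{ab}$, the direction $X$ has bounded Euclidean norm. Since $\log f$ is a sum of functions of single coordinates, its higher derivatives in such directions are also $\prec1$, and so are the derivatives of $\tau$. Hence $o(\tau f)/f=O_*(1)$ and $(of)/f=O_*(1)$. Now take conditional expectations.
\end{proof}

The weight $\theta J$ vanishes to infinite order at the boundary of the fiber. Integration by parts along the fiber therefore gives $[o;-\partial_{ab}F]=[\dcal_{ab}o;F]$, where
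\[
\dcal_{ab}o=\Xi_{ab}\,o+\tcal_{ab}o,\qquad\tcal_{ab}o=\Omega_{ab}\,o+\partial_{ab}o,\qquad\Omega_{ab}=\partial_{ab}\log(\theta J).
\]
In the last two formulas, $\partial_{ab}$ acts on functions of $W=QHQ$ and treats $Z$ as a constant. The function $\Omega_{ab}$ is a bounded combination of factors $g(e_a,e_b)$ with $t=1,3$. The derivative $\partial_{ab}g(y,y')$ is a bounded combination of products $g(y,e_b)g(e_a,y')$ and, if $\beta=1$, of products $g(y,e_a)g(e_b,y')$. Thus $\dcal_{ab}$ maps observables to observables. Lemmas~\ref{lem:stein} and~\ref{lem:bounded} yield
\begin{equation}\label{eqn:cumulant}
[o;h_{ab}f]=s_{ab}\av{\dcal_{ab}o}+n^{-3/2}\av{\dcal^{(2)}_{ab}o}+O_*(n^{-2}+n^{-1}\delta_{ab}),
\end{equation}
where $\dcal^{(2)}_{ab}$ is a quadratic form in $\dcal_{ab},\dcal_{ba}$ with bounded deterministic coefficients.

Next we use the eigenvalue equation. The row $\ell_a(H)=(HU-U\Lambda)_a$ is an affine function of $H$ that vanishes on the fiber. Hence $[o;\ell_af]=-\av{\dd_ao}$, where $\dd_ao=\ell_ao-o\ell_a$. Each component $\dd_{ai}$ is a derivation that annihilates resolvent factors. By \eqref{eqn:direction},
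\begin{equation}\label{eqn:derivation}
\dd_{ai}\overline{Z_{bj}}=\delta_{ab}\delta_{ij}+O_*(n^{-1}),\qquad\text{and}\qquad\dd_{ai}Z_{bj}=O_*(n^{-1})\ \text{ if }\beta=2,
\end{equation}
where the errors are functions of $\Phi$. Put $\zeta_a=\sum_bs_{ab}Z_b^*U_b$. By \eqref{eqn:Xi},
\[
\sum_bs_{ab}\Xi_{ab}U_b=(U_a\Lambda+Z_a)(1+\eta_a)+U_a\zeta_a .
\]
Computing $[o;\ell_af]$ a second time, now from \eqref{eqn:cumulant}, we obtain the basic identity
\begin{equation}\label{eqn:master}
\av{(Z_a+U_a\zeta_a)\,o}=-\av{\dd_ao}-\av{\ecal_ao}+O_*(n^{-1}).
\end{equation}
Here
\[
\ecal_a=(Z_a+U_a\Lambda)\eta_a+\tcal_a+\ccal_a,\qquad\tcal_a=\sum_bs_{ab}U_b\tcal_{ab},\qquad\ccal_a=n^{-3/2}\sum_bU_b\dcal^{(2)}_{ab}.
\]
The operator $\sqrt n\,\ecal_a$ maps observables to observables, and it commutes with multiplication by entries of $Z$ and $Z^*$. For the first part of $\ecal_a$, the mapping property follows from \eqref{eqn:small}. For $\tcal_a$ it follows from $\sum_bs_{ab}U_{bj}e_b=n^{-1/2}S_au_j$.

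\begin{lem}\label{lem:wick}
For every observable $o$,
\begin{equation}\label{eqn:wick}
\av{\zeta_ao}=O_*(n^{-1/2}),\qquad\av{Z_ao}=-\av{\dd_ao}+O_*(n^{-1/2}).
\end{equation}
If $z$ is an entry of some $\zeta_b$ or $\zeta_b^*$, then $\av{Z_az}=O_*(n^{-1})$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:wick}]
Multiply \eqref{eqn:master} on the left by $s_{ca}U_a^*$ and sum over $a$. By \eqref{eqn:derivation}, the terms $\dd_ao$ contribute $O_*(n^{-1})$. The left side becomes $\av{(\zeta^*+S\zeta+S(\xi\zeta))_c\,o}$. By the last bound in \eqref{eqn:small}, the entries of $\sqrt n\,S(\xi\zeta)_c$ are observables. Hence
\[
\av{(\zeta^*+S\zeta)_c\,o}=n^{-1/2}\av{\ecal'_co}+O_*(n^{-1}),
\]
where $\ecal'_c$ has the same two properties as $\sqrt n\,\ecal_a$. Conjugation gives an equation of the same form for $\zeta+S\zeta^*$. Their sum and difference are equations for $(1+S)(\zeta^*+\zeta)$ and $(1-S)(\zeta^*-\zeta)$. Since $\sum_a(\zeta_a^*-\zeta_a)=0$ by \eqref{eqn:Xi}, both can be inverted in $\ell^\infty$. This proves the first bound in \eqref{eqn:wick}. The second follows from \eqref{eqn:master}.

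Now take $o=z$. We have $\ecal'_cz=z\,\ecal_c'1$, so $\av{\ecal'_cz}=O_*(n^{-1/2})$ by the first bound. The same inversion then gives $\av{\zeta_az}=O_*(n^{-1})$. Likewise $\av{\ecal_az}=O_*(n^{-1})$, and $\dd_az=O_*(n^{-1})$ by \eqref{eqn:derivation}. The last claim follows from \eqref{eqn:master}.
\end{proof}

We can now express the gradient. Write $\zz_a=\av{\zeta_a}$.

\begin{lem}\label{lem:gradient}
We have $\nabla\log p=\beta\,\Pi\Sigma$, where the rows of $\Sigma$ satisfy
\begin{equation}\label{eqn:Sigma}
\begin{aligned}
\Sigma_a={}&U_a\Big(\tfrac12\Lambda\eta_a\Lambda+\Lambda\zz_a^*+\tfrac12\zz_a\Lambda+\sum_bs_{ab}\av{Z_b^*Z_b}\Big)-\tfrac12\av{Z_a}\Lambda\\
&+\tfrac12\av{\tcal_a1}\Lambda+\sum_bs_{ab}\av{\Omega_{ab}Z_b}+n^{-3/2}\sum_b\av{\dcal_{ab}^{(2)}Y_b}+O_*(n^{-1}).
\end{aligned}
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
A tangent vector at $U$ has the form $\dot U=AU$, with $A^*=-A$ and $QAQ=0$. Conjugation by $e^{tA}$ maps fibers to fibers and preserves $\theta J\,dW$. So the derivative of $p$ along $\dot U$ is the fiber integral of the derivative of $f$ along $X=AH-HA$. On the fiber, $QXQ=0$ and $XU=\dot U\Lambda-H\dot U$. By \eqref{eqn:Xi}, this derivative of $f$ equals
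\[
-\tfrac\beta2\tr(X\,\Xi f)=\beta\Re\tr\dot U^*\big(H\,(Yf)-(Yf)\Lambda\big).
\]
By \eqref{eqn:direction}, the commutator $\sum_b(Y_bh_{ab}-h_{ab}Y_b)$ is $U_a$ times a real constant, and $\Pi U=0$. We may therefore take
\[
\Sigma_a=\sum_b[Y_b;h_{ab}f]-\av{Y_a}\Lambda .
\]
Apply \eqref{eqn:cumulant}. The terms with $\tcal_{ab}$ and $\dcal_{ab}^{(2)}$ give the second line of \eqref{eqn:Sigma}. The remaining terms are the bracket of
\begin{multline*}
\sum_bs_{ab}\Xi_{ab}Y_b-Y_a\Lambda=\big(\tfrac12U_a\Lambda+Z_a\big)\big(-\tfrac12\Lambda+\tfrac12\eta_a\Lambda+\zeta_a^*\big)\\
+U_a\Big(\tfrac14\Lambda(1+\eta_a)\Lambda+\tfrac12\Lambda\zeta_a^*+\tfrac12\zeta_a\Lambda+\sum_bs_{ab}Z_b^*Z_b\Big).
\end{multline*}
By Lemma~\ref{lem:wick}, $\av{Z_a}\eta_a$ and $\av{Z_a\zeta_a^*}$ are $O_*(n^{-1})$. This gives the first line.
\end{proof}

\subsection{A first comparison with Haar measure}

\begin{lem}\label{lem:domination}
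For fixed $k$ and $\delta>0$ there is $c>0$ with the following property. Let $|I|=k$, and let $\mathcal B$ be a measurable set of pairs $(\Lambda,U)$ whose section at each $\Lambda$ has $\sigma$-measure at most $e^{-n^\delta}$. Then $\P(\Phi\in\mathcal B)\le n^{-c}$ for large $n$, uniformly in $I$ and $\mathcal B$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:domination}]
By \eqref{eqn:wick}, $\av{Z_b^*Z_b}=-1+O_*(n^{-1/2})$, and all other terms in \eqref{eqn:Sigma} are $O_*(n^{-1/2})$. So $\Sigma_a=-U_a+O_*(n^{-1/2})$. Since $\Pi U=0$, we get $\E_\theta|\nabla\log p|^2\le n^{C\epsilon}$. Apply \eqref{eqn:lsi} and the entropy inequality for each $\Lambda$, and integrate. This gives
\[
\P_\theta(\Phi\in\mathcal B)\le n^{-\delta}(Cn^{C\epsilon}+\log2).
\]
Choose $\epsilon$ small in terms of $\delta$ and $k$, and use \eqref{eqn:cutoff}.
\end{proof}

The statement of Lemma~\ref{lem:domination} does not involve the cutoff. We may thus apply it to index sets other than $I$, and afterwards choose a smaller $\epsilon$ for $I$.

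\begin{lem}\label{lem:cancel}
There is $c_0=c_0(k)>0$ such that each of the following bounds holds with probability at least $1-n^{-c_0}$, for large $n$.
\begin{enumerate}
\item[(a)] Let $d\le3$, and let $|B_{a_1\dots a_d}|\le1$ be deterministic. For each $r\le d$, let $\pi_r(a)$ be either some $\xi_a^{ll'}$, or a monomial of degree $1$ or $3$ in the variables $U_{al},\overline{U_{al}}$, $1\le l\le n$, with the indices $l,l'$ independent of $a$. Then
\[
\Big|\sum_{a_1,\dots,a_d} B_{a_1\dots a_d}\,\pi_1(a_1)\cdots\pi_d(a_d)\Big|\le n^{d/2+1/4}.
\]
\item[(b)] Let $l\notin I$, and let $|B_{ab}|\le1$ be functions of $\Phi$. Then $|\sum_{a,b}B_{ab}U_{al}\overline{U_{bl}}|\le n^{5/4}$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
A bounded number of columns is involved. By Lemma~\ref{lem:domination}, it suffices to prove the bounds under Haar measure, outside an event of probability $e^{-n^\delta}$ for some $\delta>0$. By Gaussian hypercontractivity, a Gaussian polynomial of bounded degree exceeds $n^{1/20}$ times its $L^2$ norm only on such an event.

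For (a), realize the columns as $\Gamma T$, where $\Gamma$ is a standard Gaussian matrix and $T=(\Gamma^*\Gamma/n)^{-1/2}$. We may assume that $\|T-1\|\le Cn^{-1/2+1/20}$. Each $\pi_r$ has mean zero at a standard Gaussian row. Hence $\pi_r(a)$ is a bounded combination of non-constant Hermite polynomials in the row $\Gamma_a$, plus a term $O(\|T-1\|)$. The coefficients depend on $T$ but not on $a$. A constant term, summed over its index, contributes a factor $O(n^{1/2+1/20})$. A sum over $d'$ indices of products of non-constant Hermite polynomials, with bounded deterministic weights, has $L^2$ norm $O(n^{d'/2})$, because each index must be repeated in the second moment. This proves (a).

For (b), condition on $\Phi$. Then $u_l=Qv/\|Qv\|$ with $v$ a standard Gaussian vector, and we may assume that $\|Qv\|^2\ge n/2$. The form $v^*QB^TQv$ has $L^2$ norm at most $|\tr QB^T|+C\|B\|_{\HS}=O(n)$.
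\end{proof}

\subsection{The leading term of the gradient}

Call a family $(X_a)_{a\le n}$ \emph{negligible} if $X_a=O_*(n^{-1/2})$ and $\sum_a\E_\theta|X_a|^2\le n^{-c+C\epsilon}$, where $c,C>0$ are independent of $\epsilon$. We write $\simeq$ for equality up to a negligible family. By H\"older's inequality, this property is preserved under multiplication by $O_*(1)$ factors. It is also preserved by conditional expectation, and by deterministic operators that are bounded on $\ell^2$ and $\ell^\infty$. When a resolvent factor is expanded by \eqref{eqn:factor}, the sum over $l$ costs only a logarithm, by \eqref{eqn:gaps}.

\begin{lem}\label{lem:negligible}
Let $M$ be a deterministic matrix with entries $O(1/n)$. The following families are negligible, uniformly in the remaining indices:
\begin{enumerate}
\item[(i)] $\sum_bs_{ab}\,\xi_b^{l_1l_2}(M\xi^{l_3l_4})_b$;
\item[(ii)] $\E_\theta[\,w\,U_{al}(M\xi^{lj})_a\mid\Phi]$, where $l\notin I$, $j\in I$, and the random variable $w=O_*(1)$ does not depend on $a$;
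\item[(iii)] $\av{\ccal_a1}$, $\av{\ccal_a\overline{Z_{aj}}}$, $\sum_bs_{ab}\av{\ccal_b\Omega_{ab}}$ and $n^{-3/2}\sum_b\av{\dcal^{(2)}_{ab}Y_b}$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:negligible}]
All these families are $O_*(n^{-1/2})$, by Proposition~\ref{prop:eth} and Lemma~\ref{lem:bounded}. By Lemma~\ref{lem:cancel}(a), each term of (i) is $O(n^{-3/4})$ with probability at least $1-n^{-c_0}$. This proves (i).

Let $X_a$ be the family in (ii). Choose functions $F_a$ of $\Phi$ with $|F_a|=1$ and $F_aX_a=|X_a|$. Then
\[
\frac1n\sum_a\E_\theta|X_a|=\E_\theta\Big[w\cdot\frac1n\sum_{a,b}F_aM_{ab}U_{bj}\,U_{al}\overline{U_{bl}}\Big].
\]
The normalized double sum is $\prec n^{-1/2}$ by Proposition~\ref{prop:eth}. By Lemma~\ref{lem:cancel}(b), it is at most $Cn^{-3/4}\max_b|U_{bj}|$ with probability at least $1-n^{-c_0}$. So the left side is at most $n^{-1/2-c+C\epsilon}$. Interpolation with the third moment proves (ii).

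Each family in (iii) is a bounded combination, or an average, of expressions $n^{-3/2}\sum_dB_d\av{o_d}$ with bounded deterministic $B_d$. Here $d$ is the summation index attached to $\dcal^{(2)}$. The monomial $o_d$ contains this index exactly three times, in entries of $U_d$ or $Z_d$ or their conjugates, or as an argument $e_d$ of a resolvent factor. Indeed, it occurs once in the explicit factor $U_d$ or $Y_d$, and each of the two operators $\dcal$ adds one occurrence.

Remove the entries of $Z$ and $Z^*$ one at a time by \eqref{eqn:wick}. The total error is $O_*(n^{-1})$. By \eqref{eqn:derivation}, the occurrences of $d$ disappear in pairs, except for boundedly many values of $d$, which also contribute $O_*(n^{-1})$. Now expand the resolvent factors by \eqref{eqn:factor}. We are left with conditional expectations of terms $O_*(1)\cdot n^{-3/2}\sum_dB_d\,\pi(d)$, where $\pi$ is a monomial of degree $1$ or $3$. By Lemma~\ref{lem:cancel}(a), the last sum is $O(n^{3/4})$ with probability at least $1-n^{-c_0}$. This proves (iii).
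\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
We first show that the second line of \eqref{eqn:Sigma} is negligible. Its third term is covered by Lemma~\ref{lem:negligible}(iii). The entries of $\tcal_a1$ are combinations of $\sum_lc_lU_{al}(S\xi^{lj})_a$, so $\av{\tcal_a1}\simeq0$ by (ii). For the middle term, apply \eqref{eqn:master} at the index $b$ with $o=\Omega_{ab}$. Since $\dd_bo=0$, part (iii) gives
\[
-\sum_bs_{ab}\av{\Omega_{ab}Z_b}\simeq\sum_bs_{ab}\big\langle\Omega_{ab}U_b\zeta_b+\Omega_{ab}Z_b\eta_b+\Omega_{ab}U_b\Lambda\eta_b+\tcal_b\Omega_{ab}\big\rangle .
\]
We take the four terms in turn. The entries of the first are combinations of
\[
n^{-3/2}\sum_d\av{g(e_a,S_aS_du_i)\,\overline{Z_{di}}}\,U_{dj},
\]
which is $O_*(n^{-1})$ by \eqref{eqn:wick}. The second is $O_*(n^{-1})$ by \eqref{eqn:wick} and \eqref{eqn:small}. The third is negligible by (i), once $\Omega_{ab}$ is expanded by \eqref{eqn:factor}. In the fourth, the entries of $\sqrt n\,\tcal_b\Omega_{ab}$ are combinations of $g(e_a,e_b)g(e_b,S_bu_j)$ and $g(e_a,S_bu_j)g(e_b,e_b)$. After expansion, they give the terms
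\[
c_lc'_{l'}\,U_{al}\sum_bs_{ab}\,(\delta_{ll'}+\xi_b^{ll'})(S\xi^{l'j})_b,\qquad c_lc'_{l'}\,U_{al}\sum_bs_{ab}\,(1+\xi_b^{l'l'})(S\xi^{lj})_b .
\]
The parts containing $\xi_b$ are negligible by (i). The conditional expectations of the other parts are negligible by (ii), with $M=S^2$.

We turn to the first line of \eqref{eqn:Sigma}. Take $o=1$ in \eqref{eqn:master}. The terms $\av{Z_a}\eta_a$, $\av{\tcal_a1}$ and $\av{\ccal_a1}$ are negligible, so
\begin{equation}\label{eqn:meanZ}
\av{Z_a}\simeq-U_a(\Lambda\eta_a+\zz_a).
\end{equation}
Next take $o=\overline{Z_{aj}}$. By Lemma~\ref{lem:wick}, the terms $\av{\zeta_ao}$, $\av o\eta_a$ and $\av{\tcal_ao}=\av{o\,\tcal_a1}$ are $O_*(n^{-1})$. With (iii), this gives $\av{Z_a^*Z_a}(1+\eta_a)\simeq-1$, and hence
\[
\av{Z_a^*Z_a}\simeq-1+\eta_a .
\]
Substituting into \eqref{eqn:Sigma}, we obtain
\begin{equation}\label{eqn:Sigma2}
\Sigma_a\simeq-U_a+U_a\big(S\eta+\Lambda\eta\Lambda+\Lambda\zz^*+\zz\Lambda\big)_a .
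\end{equation}

It remains to find $\zz$. Multiply \eqref{eqn:meanZ} on the left by $s_{ca}U_a^*$ and sum over $a$. The family $S(\xi\Lambda\eta)$ is negligible by (i). The family $S(\xi\zz)$ is $O_*(n^{-1})$, by \eqref{eqn:small} and $\av{Z_b}=O_*(n^{-1/2})$. Therefore
\[
\zz^*+S\zz\simeq-S\Lambda\eta,\qquad\zz+S\zz^*\simeq-S\eta\Lambda .
\]
Consider the $(i,j)$ entries, and write $x=\lambda_i$, $y=\lambda_j$. Both $\eta$ and $\zz^*-\zz$ have zero sum, so
\[
(\zz^*\pm\zz)^{ij}\simeq-(x\pm y)\frac{S_0}{1\pm S_0}\,\eta^{ij}.
\]
Since $\eta=S_0\xi$, the $(i,j)$ entry of the bracket in \eqref{eqn:Sigma2} is, up to a negligible family,
\[
\Big(S_0^2+xyS_0-\frac{(x+y)^2}2\frac{S_0^2}{1+S_0}-\frac{(x-y)^2}2\frac{S_0^2}{1-S_0}\Big)\xi^{ij}=K(x,y;S_0)\,\xi^{ij}.
\]
The matrix $K(x,y;S_0)$ is a polynomial in $x,y$ whose coefficients are deterministic matrices with entries $O(1/n)$. By rigidity and Proposition~\ref{prop:eth}, we may replace $x,y$ with $\gamma_i,\gamma_j$. Thus $\Sigma_a\simeq-U_a+U_a(K\xi)_a$. By Lemma~\ref{lem:gradient} and \eqref{eqn:gradW}, this gives $\E_\theta|\nabla\log p-\nabla\wcal|^2\le n^{-c+C\epsilon}$. Finally, choose $\epsilon<c/(2C)$.
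\end{proof}

\section{Proof of main theorems}\label{sec:proof}

We fix $\epsilon$ as in Proposition~\ref{prop:score}. A bound on the gradient does not by itself prevent part of the mass from sitting on a set of small Haar measure. We exclude this first.

\subsection{Bounded Fisher information}

\begin{lem}\label{lem:fisher}
We have $\E_\theta|\nabla\wcal|^2=O(1)$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:fisher}]
For a smooth vector field $X$ on $\F^{n\times k}$, the divergence theorem on $\mcal$ reads
\begin{equation}\label{eqn:div}
\int\tr(\Pi\,dX)\,d\sigma=\frac{\dim\mcal}{nk}\int\av{U,X}\,d\sigma .
\end{equation}
Indeed, the mean curvature vector is a constant multiple of $U$, by equivariance under left and right multiplication. The choice $X=U$ fixes the constant, which is $\beta+O(1/n)$.

Take $X_a=U_a(S\eta)_a$. The entries of $S^2$ are $O(1/n)$, and $\sum_a|U_a|^2=nk$ on $\mcal$. So $(S\eta)_a$ and the operator norm of $dX$ are bounded everywhere on $\mcal$. The Euclidean divergence of $X$ is $\beta\sum_a\tr(S\eta)_a+O(1)=O(1)$. The normal space has bounded dimension, so $\tr(\Pi\,dX)=O(1)$ as well. Moreover,
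\[
\av{U,X}=\|\eta\|^2:=\sum_a\tr\eta_a^2=O(n).
\]
Apply \eqref{eqn:div} to $pX$ and integrate over $\Lambda$. We get
\[
\beta\,\E_\theta\|\eta\|^2=\E_\theta\av{X,\nabla\log p}+O(1).
\]
Since $|X|\prec1$, Proposition~\ref{prop:score} allows us to replace $\nabla\log p$ by $\nabla\wcal$. Since $U^*X=\sum_a\eta_a^2\prec1$, the normal part of $X$ has norm $\prec n^{-1/2}$. So we may drop the projection in \eqref{eqn:gradW}, and
\[
\E_\theta\|\eta\|^2=\E_\theta\sum_a\Re\tr\big((S\eta)_a(1+\xi_a)(K\xi)_a\big)+O(1).
\]
The part containing $\xi_a$ is a cubic form in $\xi$ with coefficients $O(n^{-2})$. It is $\prec1$ by \eqref{eqn:small}. By Lemma~\ref{lem:cancel}(a), it is $O(n^{-1/4})$ with probability $1-O(n^{-c_0})$. Its expectation therefore tends to zero. Since $S$ commutes with $K_{ij}$, we conclude that
\[
\E_\theta\sum_{i,j}\av{\eta^{ij},(1-K_{ij})\eta^{ij}}=O(1).
\]
By \eqref{eqn:positive}, $\E_\theta\|\eta\|^2=O(1)$. Finally,
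\[
|\nabla\wcal|^2\le\beta^2\sum_a\tr\big((K\xi)_a(1+\xi_a)(K\xi)_a\big).
\]
The cubic part is handled as before, and $\|K\xi\|\le C\|\eta\|$ because $|K(x,y;s)|\le C|s|$ on the spectrum of $S_0$.
\end{proof}

\subsection{Gaussian approximation under Haar measure}

Let $v_{ijr}$ be independent standard Gaussian vectors in $\R^n$, and put
\[
\wcal^G=\frac12\sum_{i\le j}\ \sum_{r=1}^{b_{ij}}\av{v_{ijr},K_{ij}v_{ijr}} .
\]
Then $\E e^{t\wcal^G}=\prod_{i\le j}\det(1-tK_{ij})^{-b_{ij}/2}$ whenever all $1-tK_{ij}$ are positive. In particular, $\E e^{\wcal^G}=1/\ncal$. The traces and Hilbert--Schmidt norms of the $K_{ij}$ are bounded. Together with \eqref{eqn:positive}, this shows that $\wcal^G$ is tight, that $\ncal\asymp1$, and that $e^{\wcal^G}$ is bounded in $L^t$ for some $t>1$.

\begin{lem}\label{lem:haar}
Under $\sigma$, the variable $|\nabla\wcal|$ has bounded moments. The variable $\wcal$ is tight, and along every subsequence it has the same limit laws as $\wcal^G$.
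\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:haar}]
The functions $U_a$ and $\sqrt n(K\xi)_a$ are centered and have bounded Lipschitz constants on $\mcal$. So they have bounded moments, and the first claim follows from \eqref{eqn:gradW}.

Write $U=\Gamma T$ as in the proof of Lemma~\ref{lem:cancel}, and let $\tilde\xi_a=\Gamma_a^*\Gamma_a-1$. Then $\xi_a-T\tilde\xi_aT$ does not depend on $a$, so it is annihilated by every $K_{ij}$. The forms $\av{\tilde\xi^{i_1j_1},K_{ij}\tilde\xi^{i_2j_2}}$ are bounded in $L^2$, and $T\to1$ in probability. Hence replacing $\xi$ by $\tilde\xi$ changes $\wcal$ by $o(1)$ in probability.

The matrices $\tilde\xi_a$ are independent and centered. Their real coordinates are uncorrelated, with variance $2/\beta$ on the diagonal and $1/\beta$ off it. Replacing them by Gaussian matrices with the same covariance turns $\wcal$ into $\wcal^G$. In both forms, the terms with $a=b$ have the same mean and total variance $O(1/n)$. In the remaining terms each $\tilde\xi_a$ enters linearly, with an independent coefficient that is $O(n^{-1/2})$ in $L^3$. Lindeberg's replacement therefore changes the expectation of a test function with three bounded derivatives by $O(n^{-1/2})$.
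\end{proof}

\subsection{Identification of the density}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Let $q(U)=(\E\theta)^{-1}\int p(\Lambda,U)\,d\nu(\Lambda)$, a smooth positive probability density. By \eqref{eqn:cutoff}, $q-d\mu_I/d\sigma\to0$ in $L^1(\sigma)$. Since $\nabla\log q=\E_\theta[\nabla\log p\mid U]$, Proposition~\ref{prop:score} and Lemma~\ref{lem:fisher} give
\[
\int|\nabla\log q-\nabla\wcal|^2q\,d\sigma\to0,\qquad\int|\nabla\log q|^2q\,d\sigma=O(1).
\]
By \eqref{eqn:lsi}, $\int q\log q\,d\sigma$ is bounded. So $q$ is uniformly integrable under $\sigma$.

For $r>0$, put $\wcal_r=\max(\wcal,-r)$ and $F_r=\arctan\sqrt{qe^{-\wcal_r}}$. The function $\phi(t)=\arctan\sqrt t$ satisfies $t\phi'(t)\le\min(1,\sqrt t)$. Hence, almost everywhere,
\[
|\nabla F_r|\le e^{r/2}\sqrt q\,|\nabla\log q-\nabla\wcal|+\one_{\{\wcal\le-r\}}|\nabla\wcal| .
\]
By Lemma~\ref{lem:haar} and the Poincar\'e inequality, $\lim_{r\to\infty}\limsup_{n}\operatorname{Var}_\sigma F_r=0$. Since $\wcal$ is tight, it follows that the variance of $\arctan\sqrt{qe^{-\wcal}}$ tends to zero.

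Given any subsequence, pass to a further one along which $qe^{-\wcal}$ converges in $\sigma$-probability to a constant $\alpha\in[0,\infty]$, and $\wcal$ converges in law to some $\wcal_\infty$. By Lemma~\ref{lem:haar} and the uniform integrability of $e^{\wcal^G}$, we have $1/\ncal\to\E e^{\wcal_\infty}$. Since $q$ is uniformly integrable with mean one, $0<\alpha<\infty$ and $\alpha\,\E e^{\wcal_\infty}=1$. So $\alpha=\lim\ncal$.

This proves that $\log(d\mu_I/d\sigma)-\wcal-\log\ncal\to0$ in $\sigma$-probability. Uniform integrability shows that $\mu_I$ is contiguous to $\sigma$, so the convergence also holds under $\mu_I$. The reverse contiguity holds because $\log(d\mu_I/d\sigma)$ is tight under $\sigma$. Finally, for fixed $r$, the function $\one_{\{\wcal\le r\}}(q-\ncal e^{\wcal})$ is uniformly integrable and tends to zero in probability, hence in $L^1(\sigma)$. By contiguity, $\lim_{r\to\infty}\limsup_n\mu_I(\wcal>r)=0$. This gives the last assertion.
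\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:distance}]
The square root of a probability density is bounded in $L^2$. So Theorem~\ref{theo:main} and Lemma~\ref{lem:haar} give
\[
\int\sqrt{\frac{d\mu_I}{d\sigma}}\,d\sigma=\ncal^{1/2}\,\E e^{\wcal^G/2}+o(1)=\prod_{i\le j}\det\Big(\frac{1-K_{ij}}{(1-K_{ij}/2)^2}\Big)^{b_{ij}/4}+o(1),
\]
which is \eqref{eqn:affinity}. By \eqref{eqn:positive}, the product lies between $e^{-C\Delta}$ and $e^{-c\Delta}$, where $\Delta=\sum_{i\le j}\|K_{ij}\|_{\HS}^2$ and $c,C>0$ do not depend on $k$. The total variation distance tends to zero exactly when the integral tends to one. This gives the first criterion.

We always have $\|K_{ij}\|_{\HS}\le C\|S_0\|_{\HS}$. On the other hand,
\[
K(x,x;s)=\frac s{1+s}\big(s^2+(1-x^2)s+x^2\big).
\]
For $\frac12\le|x|\le2$, the last factor is at least $x^2-\frac14(1-x^2)^2\ge\frac1{10}$. Hence $\|K_{ii}\|_{\HS}\ge\frac1{20}\|S_0\|_{\HS}$ whenever $|\gamma_i|\ge\frac12$. This gives the second criterion.

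For the last assertion, fix $k$ and keep only $k$ indices of $I$ with $|\gamma_i|\ge\frac12$. This can only decrease the distance. Since $1-d_{\TV}$ is at most the integral \eqref{eqn:affinity}, we obtain $\liminf d_{\TV}(\mu_I,\sigma)\ge1-e^{-ck}$, with $c>0$ independent of $k$. Now let $k\to\infty$.
\end{proof}

\end{document}
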